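# Eigenvalues of uniformly convex non-Hermitian matrix models: contiguity with a Coulomb gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complex random matrices with density proportional to $e^{-N\operatorname{Tr}W}$, where $W$ is a noncommutative polynomial with uniformly convex trace, and independent sums of such matrices. We prove that the joint law of all $N$ eigenvalues is mutually contiguous with a determinantal Coulomb gas in the plane. The potential $Q_N$ of the gas is read from the density of one column, and hence from the spherical integral of Bousseyroux and Potters. It converges to a real-analytic, uniformly convex function. The limiting spectrum is a single droplet without holes, on which the density is analytic and bounded below. We also prove, for these convex models, the conjecture of Bousseyroux and Potters on the large deviations of one eigenvalue.

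---

The eigenvalues of a Hermitian matrix with density proportional to $e^{-N\operatorname{Tr}W}$ form a Coulomb gas, and much of their theory starts from this fact. For a complex matrix with density proportional to $e^{-N\operatorname{Tr}W(M,M^*)}$, the Schur decomposition $M=U(\Lambda+T)U^*$ gives instead the eigenvalue density

$$\prod_{i<j}|\lambda_i-\lambda_j|^2\int e^{-N\operatorname{Tr}W(\Lambda+T,\,\Lambda^*+T^*)}\,dT, \tag{1}$$

up to normalization, where $T$ is strictly upper triangular. When $W$ is a multiple of $MM^*$ plus the real part of a polynomial in $M$, the integral factorizes. One obtains the two-dimensional Coulomb gas

$$\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_j e^{-NQ(\lambda_j)}. \tag{2}$$

This covers the Ginibre and elliptic ensembles [4, 5], and the same form holds for some special bi-invariant ensembles [6]. The gas (2) is determinantal and is understood in great detail [7, 8, 9]. But a term such as $(MM^*)^2$ in $W$ couples all the eigenvalues through the integral over $T$.

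Non-Gaussian models are therefore usually studied by hermitization. For bi-invariant matrices this leads to the single ring theorem [10, 11], and for polynomials in free variables to an algorithm for the Brown measure [12]. For polynomials in GUE matrices, convergence of the spectrum to a connected set was proved recently [13]. Exponentially rare outliers have been studied for matrices with independent entries [14] and by Kac–Rice formulas [15].

Bousseyroux and Potters [1] proposed to describe any rotationally invariant matrix by the spherical integral

$$\mathcal H^N_M\big(\|\psi_1\|\|\psi_2\|,\langle\psi_1,\psi_2\rangle\big)=\frac1{2N}\log\mathbb E\,e^{2N\operatorname{Re}\langle\psi_1,M\psi_2\rangle}. \tag{3}$$

Using replicas, they argued that its derivatives are the non-Hermitian $\mathcal R$-transforms. The limiting Green functions should then be determined by the joint law of $M_{11}$ and $M_{12}$. Recovering the spectrum in this way requires a choice among the branches of multivalued functions [1, 3]. In [2, Conjecture 3.2] they further predicted that an outlier in a polynomial model has the same cost as in a Coulomb gas whose potential is the analytic continuation of the bulk potential.

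We show that, for uniformly convex models, (3) determines the entire eigenvalue process up to contiguity. All the results below are proved without replicas.

**Definition (convex model).** Fix $d\ge0$ and a self-adjoint noncommutative polynomial $W(M,M^*,Y_1,\dots,Y_d)$. For a tuple $X=(M,Y_1,\dots,Y_d)$, with $M$ complex and the $Y_i$ Hermitian, write $H(X)=\operatorname{Tr}W$, and let $|X|$ be the Hilbert–Schmidt norm. Assume that, for some $c>0$,

$$H(X)-\tfrac c2|X|^2\quad\text{is convex for every matrix size.} \tag{4}$$

If $X$ has size $N$ and density proportional to $e^{-NH(X)}$, we call $M$ a *convex model*.

**Remarks.**

- The case $d=0$ is the ensemble (1). It includes $W=MM^*+g(MM^*)^2-\tau\operatorname{Re}M^2$ for all $g\ge0$ and $-1<\tau<1$. It also includes $X_1+iX_2$, where $X_1,X_2$ are independent Hermitian models with uniformly convex polynomial potentials. No coupling constant is assumed small.
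- The auxiliary matrices make the class stable under independent sums. To treat $M_1+M_2$, take this sum as the first variable and add the real and imaginary parts of $M_2$ to the auxiliary matrices.

**Definition (one-column potential).** Let $p_N$ be the density on $\mathbb C^N$ of the first column $Me_1$. Set

$$Q_N(z)=-\frac1N\log\frac{p_N(ze_1)}{p_N(0)}. \tag{5}$$

**Remarks.**

- Taking $\psi_2=e_1$ in (3) shows that $e^{2N\mathcal H^N_M}$ is the Laplace transform of $p_N$. Thus $\mathcal H^N_M$ determines $Q_N$.
- Under independent sums the transforms (3) add, and the densities $p_N$ are convolved.

Let $\mathbb P_N$ be the law of the eigenvalues of $M$, listed in uniformly random order. Let $\mathbb G_N$ be the gas (2) with potential $Q_N$. The following is our main result.

**Result 1.** *For every convex model, $\log(d\mathbb P_N/d\mathbb G_N)$ is tight under both $\mathbb P_N$ and $\mathbb G_N$. In particular, for any Borel sets $E_N\subset\mathbb C^N$,*

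$$\mathbb P_N(E_N)\to0\quad\Longleftrightarrow\quad\mathbb G_N(E_N)\to0 .$$

**Remarks.**

- The events may involve all the eigenvalues, at any scale, in the bulk or at the edge. Nothing is assumed about the shape of the limiting spectrum.
- The result computes the logarithm of the integral in (1), a quantity of order $N^2$, at typical configurations. It equals $-N\sum_jQ_N(\lambda_j)$ up to a deterministic constant and an error of order one.
- For example, if $\varphi$ is Lipschitz, the unnormalized sum $\sum_j\varphi(\lambda_j)$ is tight after deterministic centering. This follows from Result 1 and the variance bound (20), although eigenvalues of non-normal matrices are not Lipschitz functions of the entries.

For a confining potential $Q$, the *equilibrium measure* $\mu$ is the probability measure minimizing $\int Q\,d\mu-\iint\log|z-w|\,d\mu\,d\mu$. Write $S=\operatorname{supp}\mu$ and $U_\mu(z)=\int\log|z-w|^2\,d\mu(w)$. There is a constant $\ell$ such that

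$$\Psi:=Q-\ell-U_\mu\ge0\ \text{ on }\mathbb C,\qquad\Psi=0\ \text{ on }S. \tag{6}$$

**Result 2.** *For every convex model, the following hold.*

1. *$Q_N$ converges locally uniformly, with all derivatives, to a function $Q$ that is real analytic on the whole plane and satisfies $D^2Q\ge c$.*
2. *The empirical eigenvalue distribution converges in probability to the equilibrium measure of $Q$. Its density on $S$ is $\pi^{-1}\partial\bar\partial Q\ge c/2\pi$.*
3. *Both $S$ and $\mathbb C\setminus S$ are connected, and $S=\{\Psi=0\}$. The set $S$ is the closure of its interior. Its boundary is real analytic apart from finitely many cusps and tangential double points.*
4. *The spectrum of $M$ converges to $S$ in Hausdorff distance, in probability.*

**Remarks.**

- The Stieltjes transform equals $\partial Q$ on $S$, and (6) determines $S$. No branch has to be chosen.
- The density jumps at every edge point. The constant $c/2\pi$ is attained by the Ginibre ensemble, for which $c=2$.

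**Result 3.** *For every convex model and every nonempty open set $O\subset\mathbb C$,*

$$\lim_{N\to\infty}\frac1N\log\mathbb P(M\text{ has an eigenvalue in }O)=-\inf_O\Psi. \tag{7}$$

**Remarks.**

- By Result 2, $Q-\ell$ is the unique real-analytic continuation of $U_\mu|_S$. Hence (7) proves [2, Conjecture 3.2] under assumption (4). That conjecture assumes that $S$ is connected and that the continuation exists. Here both facts are conclusions.
- Taking $O$ to be a half-plane or the exterior of a disc gives the upper tails of the rightmost eigenvalue and of the spectral radius.

The proof of Result 1 has two parts. We first show that the integral in (1) couples any two eigenvalues only at order one, smoothly in their positions. We then prove that such a perturbation of a determinantal gas preserves contiguity, once its mean field has been absorbed into the potential.

The closest precedents we know are the comparisons of one-dimensional log-gases with explicitly given smooth interactions [16, 17]. Our interaction is not explicit, and we work with fermionic wave functions. Counting excitations above a Slater determinant is borrowed from mean-field dynamics [18], and the use of a quantum semigroup is in the spirit of [19]. Langevin dynamics for convex matrix models follows [20]. Connectedness rests on a high-dimensional form of Friedrichs' inequality for conjugate harmonic functions [21], proved by the method of [22].

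Two limitations should be stated. We prove no rate for $Q_N\to Q$, so we do not claim that $Q$ can replace $Q_N$ in Result 1. Nonconvex potentials, and sums $A+UBU^*$ with deterministic $A$ and $B$, are not covered.

## A. APPENDICES

### A.1 Reminder on log-concave ensembles

Conjugation, blocks and direct sums of tuples are taken componentwise. We write $\|X\|$ for the largest operator norm of a component, $\|X\|_1$ for the sum of the trace norms, and $\langle X\rangle=1+\|X\|$. The tuple $X'$ is obtained by deleting the first row and column. Derivatives are taken in real coordinates, and their norms refer to $|\cdot|$.

Fix a large square $\Omega\subset\mathbb C$ centered at $0$. Constants $C,\epsilon>0$ and terms $O(1)$ may depend on $W$, on $\Omega$, and on orders of derivatives or moments. They never depend on $N$, which we take large.

A function $g$ is *tame* if $\|D^kg(X)\|\le C_k\langle X\rangle^{C_k}$ for all $k\ge1$. For a word $w$ and unit vectors $u,v$, the function $v^*w(X)u$ is tame. By Hölder's inequality, $H$ obeys the same bounds for $k\ge2$. Its gradient is a tuple of polynomials in $X$.

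A law $\pi\propto e^{-\mathcal U}$ on an affine space of dimension $m$ is *$cN$-log-concave* if $D^2\mathcal U\ge cN$. We use the following standard facts [23, 24]. Marginals of $\pi$ are again $cN$-log-concave. An $L$-Lipschitz function is sub-Gaussian with variance parameter $L^2/cN$. Moreover,

$$\|g-\pi(g)\|_{L^p(\pi)}\le C_pN^{-1/2}\|\nabla g\|_{L^p(\pi)}\qquad(p\ge2), \tag{8}$$

$$W_2(\nu,\pi)\le(cN)^{-1}\|\nabla\log(d\nu/d\pi)\|_{L^2(\nu)}, \tag{9}$$

where $W_2$ is the Wasserstein distance. If $X_*$ minimizes $\mathcal U$, integration by parts gives $\pi(\langle X-X_*,\nabla\mathcal U\rangle)=m$. Hence

$$cN\,\pi(|X-X_*|^2)\le m,\qquad\pi(\mathcal U)-\min\mathcal U\le m. \tag{10}$$

For tuples of size at most $N$, a net on the unit sphere gives

$$\pi\big(\|X-\pi(X)\|>t\big)\le e^{-\epsilon Nt^2}\qquad(t\ge C). \tag{11}$$

For a list $\lambda$, let $\mathcal T_\lambda$ be the affine space of tuples whose first component is upper triangular with diagonal $\lambda$. Let $\pi_\lambda\propto e^{-NH}$ on $\mathcal T_\lambda$, and put

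$$V(\lambda)=-\log\int_{\mathcal T_\lambda}e^{-NH}. \tag{12}$$

Triangularize $M$ by a unitary $U$, with uniformly random ordering and phases. By the Schur change of variables [4], $\mathbb P_N$ has density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2e^{-V(\lambda)}$, and $U^*XU$ has conditional law $\pi_\lambda$. In particular, $V$ is symmetric.

**Lemma 1.** *The mean of $X$, and the means of $\pi_\lambda$ for $\lambda\in\Omega^N$, have operator norm at most $C$.*

*Proof.* By unitary invariance, the minimizer of $H$ is a scalar tuple, the same in every size $n$. Thus $H\ge-Cn$. The mean of $X$ is also scalar, and (10) bounds it.

The mean of $\pi_\lambda$ is diagonal, by invariance under diagonal unitaries. This finishes the proof if $d=0$. Otherwise we must bound the diagonal entries of the $Y_i$.

Fix $j$ and write a point of $\mathcal T_\lambda$ as $\hat A+x$. Here $A$ is its $j$th minor, $\hat A$ is $A$ with the diagonal entry $(\lambda_j,0,\dots,0)$ inserted, and $x$ ranges over a space of dimension $m\le CN$. The gradient at $\hat A$ is block diagonal with bounded $(j,j)$ entry, so

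$$H(\hat A+x)-H(A)\ge\tfrac c4|x|^2-C.$$

Now let $A\sim\pi_{\lambda^{(j)}}$, where $\lambda^{(j)}$ omits $\lambda_j$. Let $x$ have independent Gaussian coordinates of variance $1/N$. We claim that $\mathbb E[H(\hat A+x)-H(A)]\le C$.

Insert $k$ copies of $\lambda_j$ at position $j$, and fill all admissible new entries with such Gaussians. Let $\phi(k)$ be the resulting expectation of $H$. The expectation of each term in the trace depends on its new indices only through their relative order. Thus $\phi$ is a polynomial of bounded degree.

By (10), $\mathbb EH(A)\le CN$. On $[0,1]$, the polynomial $s\mapsto H(sA)$ lies between $-CN$ and $H(A)+CN$. Its degree is bounded, so $\mathbb EH(2A)\le CN$. Apply $H(X_1+X_2)\le\frac12H(2X_1)+\frac12H(2X_2)$ to the old and new entries. This gives $|\phi(k)|\le CN$ for $0\le k\le N$. Lagrange interpolation yields $|\phi(1)-\phi(0)|\le C$, which is the claim.

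By Jensen's inequality,

$$\mathbb E_A\int e^{-N[H(\hat A+x)-H(A)]}\,dx\ge(2\pi/N)^{m/2}e^{-CN}.$$

Together with the quadratic lower bound, this gives $\pi_\lambda(|x|>t)\le e^{CN-cNt^2/8}$. ∎

By (11), $\|X\|$ therefore has bounded moments under all these laws.

**Lemma 2.** *Let $\mathcal B$ be a real subspace of tuples of size $N$. Let $\pi_{\Theta,J}$ be the law on $\Theta+\mathcal B$ proportional to $e^{-N(H(X)-\langle J,X\rangle)}$. If $g$ is tame and $k\ge1$, then the $k$th derivative of $(\Theta,J)\mapsto\pi_{\Theta,J}(g)$ at $(\Theta_0,0)$ has norm at most $C_k\langle\bar X\rangle^{C_k}$, where $\bar X$ is the mean of $\pi_{\Theta_0,0}$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal B$, and $B_t$ a Brownian motion in $\mathcal B$. Consider

$$X_t=\Theta+x_t,\qquad dx_t=-\Pi\big(\nabla H(X_t)-J\big)\,dt+\sqrt{2/N}\,dB_t. \tag{13}$$

Use the same $B$ and $x_0$ for all parameters within distance one of $(\Theta_0,0)$. Choose $x_0$ so that the solution $X^0_t$ at $(\Theta_0,0)$ is stationary. Convexity gives

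$$\tfrac d{dt}|x_t-x^0_t|\le-c|x_t-x_t^0|+C\langle X_t^0\rangle^C.$$

By (11), every moment of $\langle X_t\rangle$ is bounded by $C\langle\bar X\rangle^C$, uniformly in $t$.

A parameter derivative $y_t$ of $x_t$, of any order and in unit directions, solves

$$\dot y_t=-\Pi D^2H(X_t)y_t+r_t,\qquad y_0=0.$$

Here $|r_t|$ is bounded by a polynomial in $\langle X_t\rangle$ and the norms of lower derivatives. Since $|y_t|\le\int_0^te^{-c(t-s)}|r_s|\,ds$, induction bounds all moments of $y_t$ in the same way.

Thus $\mathbb Eg(X_t)$ satisfies the claimed bounds at all orders, uniformly in $t$ and on the parameter ball. It converges to $\pi_{\Theta,J}(g)$ as $t\to\infty$, so the bounds pass to the limit. ∎

### A.2 Integrating out a few rows and columns

For $k\in\{1,3\}$, let $\mathcal B_k$ consist of the tuples supported in the first $k$ rows and columns whose first component is strictly upper triangular. Identify $\theta\in\mathbb C^k$ with $(\operatorname{diag}\theta,0,\dots,0)$. For any tuple $A$ of size $N-k$, define

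$$\Phi_k(\theta;A)=-\log\int_{\mathcal B_k}e^{-N[H(\theta\oplus A+x)-H(A)]}\,dx. \tag{14}$$

Define $\Phi_0(A)$ by the same formula with $k=1$, $\theta=0$, and no triangularity constraint. The next lemma says that these functions depend on $A$ as unnormalized traces do.

**Lemma 3.** *Let $\Phi$ be one of $\Phi_0,\Phi_1,\Phi_3$, and let $Z$ be a tuple of the size of $A$. The function $D_A\Phi[Z]$, and each of its derivatives in $(\theta,A)$, is bounded by $C\langle\theta\oplus A\rangle^C\|Z\|_1$.*

*Proof.* Put $\Theta=\theta\oplus A$, and let $\pi$ be the law of $X=\Theta+x$ in (14). The space of integration has dimension $O(N)$, and its elements have bounded rank. Its minimizer satisfies $|x_*|\le|\Pi\nabla H(\Theta)|/c\le C\langle\Theta\rangle^C$. By (10), the mean of $\pi$ has norm at most $C\langle\Theta\rangle^C$.

By linearity we may assume that $Z$ has one nonzero component, equal to $uv^*$ with $u,v$ unit vectors. We have

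$$D_A\Phi[Z]=N\pi\big(DH(X)[0\oplus Z]-DH(A)[Z]\big).$$

The integrand is a fixed linear combination of terms $v^*(w(X)-w(0\oplus A))u$, and of such terms with $u,v$ exchanged. Write $w(X)=m_1\cdots m_l$ and $w(0\oplus A)=a_1\cdots a_l$. The vector $v^*a_1\cdots a_{i-1}$ vanishes in its first $k$ coordinates, and the lower right block of $m_i-a_i$ is zero. Telescoping therefore gives

$$v^*\big(w(X)-w(0\oplus A)\big)u=\sum_{i\le l}\sum_{j\le k}\big(v^*a_1\cdots a_{i-1}m_ie_j\big)\big(e_j^*m_{i+1}\cdots m_lu\big).$$

The second factor is a tame function $g$. The first is linear in the off-diagonal blocks of $X$. It has mean zero, because conjugation by $(-I_k)\oplus I$ preserves $\pi$. Its real and imaginary parts have the form $\langle J(A),X\rangle$, where $J(A)$ and its derivatives are polynomially bounded in $|\cdot|$. Consequently

$$N\pi\big(\langle J(A),X\rangle g\big)=D_J\pi_{\Theta,J}(g)\big|_{J=0}[J(A)].$$

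Lemma 2 bounds this expression and all its derivatives. ∎

In particular, for $\theta\in\Omega^k$ and every multi-index $\alpha$,

$$|\nabla_A\partial_\theta^\alpha\Phi|\le C\sqrt N\langle A\rangle^C. \tag{15}$$

Suppose that $\nu_\theta\propto e^{-\Phi_k(\theta;A)}m(dA)$ is $cN$-log-concave with bounded mean, where the measure $m$ does not depend on $\theta$. If $G(\theta;A)$ also satisfies the bounds (15), then

$$\partial^\alpha_\theta\big[\nu_\theta(G)\big]=\nu_\theta(\partial_\theta^\alpha G)+O(1). \tag{16}$$

Indeed, iterating $\partial\nu_\theta(G)=\nu_\theta(\partial G)-\operatorname{Cov}(G,\partial\Phi_k)$ expresses the difference as a finite sum of joint cumulants of order at least two. Their arguments have bounded centered moments, by (8), (11) and (15).

**Lemma 4.** *Let $\partial_j$ denote differentiation in $\lambda_j$. For multi-indices $\alpha\ne0$, $\beta\ne0$ and arbitrary $\gamma$,*

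$$|\partial_1^\alpha\partial_2^\beta\partial_3^\gamma V|\le C\qquad\text{on }\Omega^N. \tag{17}$$

*Proof.* Let $G$ be a first partial derivative of $\Phi_1$ in its scalar variable. The corresponding derivative of $V$ in $\lambda_1$ is $\pi_\lambda(G(\lambda_1;X'))$. Let $A$ be the lower block of size $N-3$, and put $R=X'-0\oplus A$. Then

$$G(\lambda_1;X')=G(\lambda_1;0\oplus A)+\int_0^1D_AG(\lambda_1;0\oplus A+sR)[R]\,ds.$$

The tuple $R$ and its variations are supported in two rows and columns. By Lemma 3, the integral is a tame function of $X$. By Lemmas 1 and 2, its expectation has bounded derivatives in $\lambda$.

The law of $A$ has the form required in (16), with $k=3$ and $\theta=(\lambda_1,\lambda_2,\lambda_3)$. Apply (16) to $G(\lambda_1;0\oplus A)$. The main term vanishes as soon as we differentiate in $\lambda_2$. ∎

Write $\lambda=(\lambda_1,\lambda')$, and define

$$f(\lambda)=V(\lambda)-N\sum_jQ_N(\lambda_j),\qquad\xi(z;\lambda')=f(z,\lambda')-f(0,\lambda').$$

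Thus $d\mathbb P_N/d\mathbb G_N\propto e^{-f}$. Let $\|\cdot\|_*$ be the $L^2$ Sobolev norm of order six on $\Omega$. It controls the $C^4$ norm.

**Lemma 5.** *For $z\in\Omega$ and $\alpha\ne0$,*

$$N\partial^\alpha Q_N(z)=\mathbb E\,\partial_z^\alpha\Phi_1(z;X')+O(1). \tag{18}$$

*Moreover,*

$$\mathbb E\big[\mathbf 1_{\lambda\in\Omega^N}\,e^{\epsilon\|\xi(\cdot\,;\lambda')\|_*^2}\big]\le C. \tag{19}$$

*Proof.* Fix $z$ and $\alpha$, and put $G(A)=\partial_z^\alpha\Phi_1(z;A)$. Up to a constant factor, $e^{-NQ_N(z)}$ is the total mass of $e^{-\Phi_1(z;A)-NH(A)}dA$. Let $\nu_z$ be this measure, normalized. It is a marginal of a $cN$-log-concave law.

The law of $X'$ is proportional to $e^{-\Phi_0(A)-NH(A)}dA$. By (9) and (15), it lies within Wasserstein distance $CN^{-1/2}$ of $\nu_z$. So $\nu_z$ has bounded mean, and $\nu_z(G)=\mathbb EG(X')+O(1)$. Apply (16) to the identity $N\partial Q_N=\nu_z(\partial\Phi_1)$ to obtain (18).

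In the same way, for $\lambda\in\Omega^N$,

$$\partial_z^\alpha V(z,\lambda')=\pi_{(z,\lambda')}(G(X'))+O(1)=\pi_\lambda(G(X'))+O(1).$$

The second equality holds because, by (16), $w\mapsto\pi_{(w,\lambda')}(G(X'))$ has bounded gradient.

Let $U$ be the Schur unitary. Choose a unitary $U_1$ with $U_1e_1=Ue_1$ and $\operatorname{rank}(U_1-I)\le2$. The minors $(U^*XU)'$ and $(U_1^*XU_1)'$ are unitarily conjugate, and $G$ is invariant under conjugation. The second minor differs from $X'$ by a tuple of bounded rank. Lemma 3 gives

$$|G((U^*XU)')-G(X')|\le C\langle X\rangle^C.$$

Combining these estimates, we find on $\Omega^N$ that

$$\partial_z^\alpha\xi(z;\lambda')=\mathbb E[G(X')\mid\lambda]-\mathbb EG(X')+O(1).$$

Choose $R_1$ so that $\{\|X\|>R_1\}$ has probability at most $e^{-N}$, both unconditionally and given any $\lambda\in\Omega^N$. On its complement, $G(X')$ is $C\sqrt N$-Lipschitz. Replacing it by a global extension with the same Lipschitz constant changes the last display by $O(1)$. The extension is sub-Gaussian with bounded parameter.

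Conditional Jensen now bounds $\mathbb E[\mathbf 1_{\Omega^N}e^{\epsilon|\partial^\alpha_z\xi|^2}]$, uniformly in $z$. Since $\xi(0;\lambda')=0$, another application of Jensen, over $z$ and $1\le|\alpha|\le6$, proves (19). ∎

A first derivative $N^{-1}\partial_z\Phi_1$ is the expectation of the real or imaginary part of a $(1,1)$ entry of $\nabla H$. Lemma 2 and (18) therefore bound every derivative of $Q_N$ on compact sets. Also $D^2Q_N\ge c$, because $p_N$ is a marginal density.

### A.3 Derivation of Result 1

**Restriction to a square.** Expanding a polynomial of degree less than $N$ in monomials on the unit disc shows that the one-point intensity of $\mathbb G_N$ is at most

$$N^2(1+|z|)^{2N}e^{CN-NQ_N(z)}.$$

We have $Q_N(z)\ge\frac c2|z|^2-C|z|$. Together with (11), this shows that both laws give $\Omega^N$ probability tending to one if $\Omega$ is large. It suffices to treat the laws conditioned on $\Omega^N$, which we call $\mathbb P$ and $\mathbb G$.

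Let $K$ be the orthogonal projection in $L^2(\Omega)$ onto $\{pe^{-NQ_N/2}:\deg p<N\}$. Then $\mathbb G$ has density $|\psi_0|^2$, where $\psi_0$ is the Slater determinant of the range of $K$.

The operator $(1-K)zK$ has rank at most one and bounded norm. Since multiplication by $z$ is normal, $Kz(1-K)$ has the same Hilbert–Schmidt norm. Hence $\|[K,z]\|_{HS}\le C$, and every Lipschitz function $u$ satisfies

$$\|[K,u]\|_{HS}^2=\iint|u(z)-u(w)|^2|K(z,w)|^2\le C\operatorname{Lip}(u)^2. \tag{20}$$

The left side is twice the variance of $\sum_ju(\lambda_j)$ under $\mathbb G$.

Fix a linear extension operator from $C^4(\Omega)$ to periodic functions. Every $u\in C^4(\Omega)$ then has an expansion in plane waves $\omega_n$, linear in $u$, with

$$u=\sum_{n\in\mathbb Z^2}u_n\omega_n,\qquad|u_n|\le\frac{C\|u\|_{C^4}}{(1+|n|)^4},\qquad\|[K,\omega_n]\|_{HS}\le C|n|. \tag{21}$$

**Excitations.** We work in the fermionic Fock space over $L^2(\Omega)$. Let $a(\phi)$ denote the annihilation operators, $\hat n$ the particle number, and $d\Gamma(B)$ the sum of the copies of $B$ acting on each particle. The Pauli principle gives $d\Gamma(B)\le\operatorname{Tr}B$ for $B\ge0$.

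Choose orthonormal bases $(\phi_i)$ of the range of $K$ and $(\eta_j)$ of its kernel. Let $b$ run over the operators $a^*(\phi_i)$ and $a(\eta_j)$, and set

$$\mathcal N=\sum_bb^*b=2\,d\Gamma(1-K)+N-\hat n,\qquad\|\psi\|_{\mathcal N}^2=\langle\psi,(1+\mathcal N)\psi\rangle.$$

The operator $\mathcal N$ counts holes in the range of $K$ and particles outside it. Its spectrum consists of nonnegative integers, its kernel is $\mathbb C\psi_0$, and $|N-\hat n|\le\mathcal N$.

For a smooth symmetric function $F$ on $\Omega^N$, put

$$[F]=\max\big\{\|\partial_1^\alpha\partial_2^\beta F\|_\infty:\ |\alpha|,|\beta|\le4,\ (\alpha,\beta)\ne0\big\}.$$

**Lemma 6.** *For every such $F$ and every antisymmetric unit vector $\psi\in L^2(\Omega^N)$,*

$$\operatorname{Var}_{\mathbb G}F\le C[F]^2,\qquad\big|\langle\psi,F\psi\rangle-\mathbb G(F)\big|\le C[F]\,\|\psi\|_{\mathcal N}^2. \tag{22}$$

*Proof.* We may take $F$ real. Extend it to configurations with fewer than $N$ points by adding copies of $0$. Extend it to larger configurations by averaging over their $N$-point subsets. The derivative bounds persist, and adding a point changes $F$ by at most $C[F]$. We first prove that, on Fock space,

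$$\sum_b\|[F,b]\psi\|^2\le C[F]^2\|\psi\|_{\mathcal N}^2. \tag{23}$$

The identity $(1-K)\omega_n=\omega_n(1-K)-[K,\omega_n]$ and the Pauli principle give

$$d\Gamma\big(\bar\omega_n(1-K)\omega_n\big)\le2\,d\Gamma(1-K)+C|n|^2.$$

The left side equals $\sum_ja^*(\bar\omega_n\eta_j)a(\bar\omega_n\eta_j)$. Adding $N-\hat n$ to it gives $\sum_ia(\bar\omega_n\phi_i)a^*(\bar\omega_n\phi_i)$. Therefore

$$\sum_j\|a(\bar\omega_n\eta_j)\psi\|^2+\sum_i\|a^*(\bar\omega_n\phi_i)\psi\|^2\le C(1+|n|)^2\|\psi\|_{\mathcal N}^2. \tag{24}$$

Let $\gamma$ be a symmetric function of configurations, with $|\gamma|\le1$ and $C^4$ norm at most one in each variable. Expanding $\gamma(z,\lambda')=\sum_m\gamma_m(\lambda')\omega_m(z)$ gives

$$a(\eta_j)\gamma=\sum_m\gamma_m\,a(\bar\omega_m\eta_j).$$

By (21) and (24), $\langle\gamma\psi,d\Gamma(1-K)\gamma\psi\rangle\le C\|\psi\|_{\mathcal N}^2$. Since $\gamma$ commutes with $\hat n$, it follows that

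$$\|\gamma\psi\|_{\mathcal N}\le C\|\psi\|_{\mathcal N}. \tag{25}$$

Now expand $F(z,\lambda')-F(\lambda')=\sum_nF_n(\lambda')\omega_n(z)$. Each $F_n$ is symmetric. It is bounded by $C[F](1+|n|)^{-4}$, and so is its $C^4$ norm in one variable. We have

$$[a(\phi),F]=\sum_nF_n\,a(\bar\omega_n\phi),\qquad[F,a^*(\phi)]=\sum_na^*(\bar\omega_n\phi)\,\bar F_n.$$

Since $\sum_{n\in\mathbb Z^2}(1+|n|)^{-3}<\infty$, the bounds (24) and (25) prove (23).

Every $b$ annihilates $\psi_0$. Hence

$$\operatorname{Var}_{\mathbb G}F\le\langle F\psi_0,\mathcal NF\psi_0\rangle=\sum_b\|[F,b]\psi_0\|^2\le C[F]^2.$$

For the second bound, evolve the density matrix $\sigma_0=|\psi\rangle\langle\psi|$ by

$$\dot\sigma_t=\sum_bb\sigma_tb^*-\tfrac12(\mathcal N\sigma_t+\sigma_t\mathcal N).$$

This is a Lindblad equation with bounded generator on the invariant subspace $\{\mathcal N\le2N\}$. Since $[\mathcal N,b]=-b$, we have $\operatorname{Tr}\sigma_t\mathcal N=e^{-t}\operatorname{Tr}\sigma_0\mathcal N$. Thus $\sigma_t\to|\psi_0\rangle\langle\psi_0|$ in trace norm. By Cauchy–Schwarz and (23),

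$$\Big|\frac d{dt}\operatorname{Tr}\sigma_tF\Big|=\Big|\operatorname{Re}\sum_b\operatorname{Tr}\sigma_tb^*[F,b]\Big|\le Ce^{-t/2}[F]\,\|\psi\|_{\mathcal N}^2.$$

Integrating over $t\ge0$ completes the proof. ∎

**A smooth cutoff.** Set $\Xi(\lambda)=N^{-1}\sum_j\xi(\cdot\,;\lambda^{(j)})$, where $\lambda^{(j)}$ omits $\lambda_j$. The function $f$ has the same mixed derivatives as $V$. By (17),

$$\|\Xi(\lambda)-\xi(\cdot\,;\lambda^{(j)})\|_*\le C,\qquad\|\partial_1^\alpha\partial_2^\beta\Xi\|_*\le C\quad\text{for }(\alpha,\beta)\ne0.$$

In particular, (19) shows that $\|\Xi\|_*$ is tight under $\mathbb P$.

Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For $r\ge1$, put $\chi_r=\chi(\|\Xi\|_*^2/r^2)$. Then $[\chi_r]\le C/r$. On the support of $\chi_r$, the derivatives appearing in $[f]$ are at most $Cr$. Hence

$$[\chi_re^{itf}]\le C(1/r+|t|r)\qquad\text{if }|t|r\le1. \tag{26}$$

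**The matrix ensemble has few excitations.** Let $\tilde\psi$ be the unit vector proportional to $e^{-f/2}\psi_0$. Then $|\tilde\psi|^2$ is the density of $\mathbb P$. We claim that

$$\|\chi_r\tilde\psi\|_{\mathcal N}\le C_r. \tag{27}$$

If $\chi_r(\cdot,\lambda')$ is not identically zero, then $\|\xi(\cdot\,;\lambda')\|_*\le2r+C$. For these $\lambda'$ put $u=\chi_re^{-\xi/2}$ and $v=e^{\xi/2}$. For all other $\lambda'$ put $u=v=0$. As functions of the first variable, $u$ and $v$ have $C^4$ norm at most $C_r$.

The function $v\tilde\psi(\cdot,\lambda')$ is a multiple of $\psi_0(\cdot,\lambda')$, so it lies in the range of $K$. With operators acting on the first variable, we obtain

$$(1-K)\chi_r\tilde\psi=(1-K)uKv\tilde\psi=\sum_{n,m}u_n(\lambda')v_m(\lambda')\,(1-K)\omega_nK\omega_m\tilde\psi.$$

By the Pauli principle, $\sqrt N\|B\tilde\psi\|\le\|B\|_{HS}$ for any operator $B$ on the first variable. Thus (21) gives $\sqrt N\|(1-K)\chi_r\tilde\psi\|\le C_r$. On $N$-particle states $\mathcal N=2\,d\Gamma(1-K)$, and (27) follows.

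**Conclusion.** Fix $r$ so large that $\mathbb P(\chi_r^2)\ge1/2$. Let $\mathbb P^{(r)}$ be the probability measure proportional to $\chi_r^2\mathbb P$. By (27), Lemma 6 compares $\mathbb P^{(r)}$ with $\mathbb G$.

For $s\ge2r$ we have $\chi_s=1$ almost surely under $\mathbb P^{(r)}$. Hence

$$\mathbb G(1-\chi_s)\le C_r/s.$$

For small $t\ne0$, take $s=|t|^{-1/2}$ and $F=\chi_se^{itf}$. The two parts of (22), together with (26), give

$$|\mathbb G(e^{itf})|\ge1-C_r|t|^{1/2},\qquad|\mathbb P^{(r)}(e^{itf})-\mathbb G(e^{itf})|\le C_r|t|^{1/2}.$$

The first bound shows that the difference of two independent copies of $f$ is tight under $\mathbb G$. After subtracting a $\mathbb G$-median, $f$ itself is tight under $\mathbb G$. The second bound makes the same centered function tight under every $\mathbb P^{(r)}$. Since

$$\mathbb P(|f|>L)\le\mathbb P^{(r)}(|f|>L)+\mathbb P(\|\Xi\|_*>r),$$

it is also tight under $\mathbb P$.

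Finally, write $d\mathbb P/d\mathbb G=e^{-f}/Z$. For some fixed $L$, the event $\{|f|\le L\}$ has probability at least $1/2$ under both laws. Thus $|\log Z|\le L+\log2$. This proves Result 1. ∎

### A.4 The limiting potential

We prove part 1 of Result 2. Run (13) with $J=0$ and $x_0=0$ in two settings:

- **(a)** $\Theta=0$, and $\mathcal B$ is the whole space.
- **(b)** $\Theta=z\oplus A$ and $\mathcal B=\mathcal B_1$, where $z\in\Omega$ and $A$ is deterministic with bounded norm.

A stationary solution with the same noise satisfies $|x_t-x_t^{\rm st}|\le e^{-ct}|x_0^{\rm st}|$. This is of order $e^{-ct}\sqrt N$ in (a), and of order $e^{-ct}$ in (b).

At each fixed time, $\|x_t\|$ has bounded moments and is at most $R_0$ with probability tending to one, where $R_0$ does not depend on $t$. In (b) this follows from the coupling. In (a), the mean of $x_t$ is scalar, and the coupling bounds it. Shifting the Brownian path by $h$ moves $x_t$ by at most $(cN)^{-1/2}\|\dot h\|_{L^2}$. Gaussian concentration therefore gives (11) for $x_t$.

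Over a time step $\delta$, the noise oscillates by at most $C\sqrt\delta$ in operator norm, with probability tending to one. The drift is bounded and Lipschitz in that norm on bounded sets, uniformly in $N$. A fixed time grid and Gronwall's inequality yield two consequences. For fixed $t$, with probability tending to one,

$$\sup_{s\le t}\|x_s\|\le R_0+1, \tag{28}$$

and the Euler scheme with small step $\delta$ approximates $x_t$ within $C_t\sqrt\delta$.

**Convergence.** In (a), the Euler scheme is a fixed polynomial in independent Gaussian matrices. Its normalized traces converge in probability [25]. Let $N\to\infty$, then $\delta\to0$, then $t\to\infty$. It follows that the normalized traces of words in $X$, and hence in $X'$, converge in probability to constants.

In (b), suppose that the normalized traces of words in $A$ converge. The rows and columns of the Euler scheme are linear combinations of vectors $w(A)\gamma_i$, where the $\gamma_i$ are Gaussian increments. The coefficients and the corner entries are polynomials in $z,\bar z$, in scalar increments tending to zero, and in the products $\gamma_i^*w(A)\gamma_j$. These products converge in probability to limits determined by the limiting traces. So do the $(1,1)$ entries of $\nabla H$.

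Taking the same three limits shows that $N^{-1}\nabla_z\Phi_1(z;A)$ converges. By (18), $\nabla Q_N(z)$ converges. The derivative bounds of A.2 and $Q_N(0)=0$ give convergence with all derivatives to a function $Q$, with $D^2Q\ge c$.

**Analyticity.** In (b), choose $A$ with the limiting traces of $X$. Fix $z_0$ and a trajectory $X_s^0$ satisfying (28). Complexify the real coordinates of $z$ and $x$, and displace $z_0$ by $\zeta\in\mathbb C^2$ with $|\zeta|\le1$. While $|y|\le1$, the displacement $y$ of the trajectory solves

$$\dot y=-\Pi D^2H(X^0_s)y+O(|\zeta|+|y|^2),\qquad y_0=0.$$

The Hessian here is real, symmetric and at least $c$. So there is a radius $r_0>0$, independent of $N$ and $t$, such that $|y|\le C|\zeta|\le1$ whenever $|\zeta|<r_0$.

On this ball, the expectation of a $(1,1)$ entry of $\nabla H(X_t)$, restricted to the event (28), is holomorphic and uniformly bounded. At real points these expectations approximate $\nabla Q$ with error $O(e^{-ct})+o(1)$. Montel's theorem shows that $\nabla Q$ is real analytic near $z_0$. ∎

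### A.5 Outliers and the shape of the spectrum

We use the following facts about a smooth potential $Q$ of at least quadratic growth [7, 26, 27]. Its equilibrium measure has compact support, satisfies (6), and has density $\pi^{-1}\partial\bar\partial Q\,\mathbf 1_S$. The function $U_\mu$ is $C^1$. Under (2), the empirical measure leaves a given neighborhood of $\mu$ with probability at most $e^{-\epsilon N^2}$.

Replacing $Q$ by $Q_N$ changes the gas conditioned on $\Omega^N$ by a factor $e^{o(N^2)}$. Result 1 therefore gives part 2 of Result 2.

**Proof of Result 3.** Choose $\Omega$ so that $\mathbb P_N(\lambda\notin\Omega^N)\le e^{-LN}$ with $L>\inf_O\Psi$, and so that its interior contains $\{\Psi\le L\}$. Condition on $\Omega^N$. By exchangeability, it suffices to estimate $\mathbb P(\lambda_1\in O)$.

Given $\lambda'$, the density of $\lambda_1$ on $\Omega$ is proportional to

$$|p(z)|^2e^{-NQ_N(z)-\xi(z;\lambda')},\qquad p(z)=\prod_{j\ge2}(z-\lambda_j).$$

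By (19), $\sup_\Omega|\xi|\le N^{3/4}$ except with probability $Ce^{-\epsilon N^{3/2}}$. Outside that event the weight equals $|p|^2e^{-NQ+o(N)}$ uniformly.

The maximum principle outside $S$, followed by the submean inequality on discs of radius $1/N$, gives

$$|p(z)|^2e^{-NQ(z)}\le e^{-N\Psi(z)}\sup_S|p|^2e^{-NQ}\le CN^2e^{-N\Psi(z)}\int_\Omega|p|^2e^{-NQ}.$$

This proves the upper bound in (7).

For the lower bound, consider configurations whose empirical measures converge to $\mu$. Then $N^{-1}\log|p|^2\to U_\mu$ in $L^1(\Omega)$. Since $U_\mu$ is continuous, Hartogs' lemma also gives $N^{-1}\log|p|^2\le U_\mu+o(1)$ uniformly on $\Omega$. The normalizing integral is therefore at most $e^{-N\ell+o(N)}$. Jensen's inequality on small discs in $O$ bounds the numerator from below. We obtain

$$N^{-1}\log\mathbb P(\lambda_1\in O\mid\lambda')\longrightarrow-\inf_O\Psi\quad\text{in probability}. \tag{29}$$

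This completes the proof of (7). ∎

To study the shape of $S$ we need one more inequality.

**Lemma 7.** *If $u+iv$ is a holomorphic polynomial in the entries of $M$, with $u,v$ real, then*

$$\operatorname{Var}u\le C\operatorname{Var}v+e^{-N}\|\nabla u\|_{L^4}^2.$$

*Proof.* For a vector field $Z$, write $\delta Z=\langle\nabla H,Z\rangle-N^{-1}\operatorname{div}Z$. Integration by parts gives

$$\mathbb E[g\,\delta Z]=\frac1N\mathbb E\langle\nabla g,Z\rangle,\qquad\mathbb E(\delta Z)^2=\frac1{N^2}\mathbb E\operatorname{Tr}\big[(DZ)^2\big]+\frac1N\mathbb E\,D^2H[Z,Z].$$

Let $P_t$ be the semigroup of (13) on the whole space, with $J=0$. Put $Z=\int_0^\infty\nabla P_tu\,dt$, so that $\delta Z=u-\mathbb Eu$. The contraction $|\nabla P_tu|\le e^{-ct}P_t|\nabla u|$ gives $\|Z\|_{L^4}\le c^{-1}\|\nabla u\|_{L^4}$. Since $DZ$ is symmetric,

$$\operatorname{Var}u\ge N^{-2}\,\mathbb E\|DZ\|_{HS}^2+cN^{-1}\mathbb E|Z|^2.$$

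Let $\mathcal J$ be the isometry that multiplies the first component of a tuple by $i$. The Cauchy–Riemann equations give $\nabla v=\mathcal J\nabla u$. Hence $\operatorname{Var}u=\operatorname{Cov}(v,\delta(\mathcal JZ))$. Splitting according to whether $\|X\|$ exceeds a large constant gives

$$\mathbb E\big(\delta(\mathcal JZ)\big)^2\le C\operatorname{Var}u+e^{-N}\|\nabla u\|^2_{L^4}.$$

The lemma follows by Cauchy–Schwarz. ∎

Put $S^*=\{\Psi=0\}$. This compact set contains $S$ and has positive area.

**No holes.** On a bounded component of $\mathbb C\setminus S^*$, the function $\Psi$ would be positive and subharmonic, with zero boundary values. This is impossible. Hence $\mathbb C\setminus S^*$ is connected.

**Connectedness.** Suppose that $S^*$ is the disjoint union of nonempty compact sets $S_1$ and $S_2$. By Runge's theorem, there is a polynomial $q$ with

$$S_1\subset O_1=\{|q-1|<\tfrac1{10}\},\qquad S_2\subset O_2=\{|q|<\tfrac1{10}\}.$$

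For odd $k\le N$, define

$$q_k=\sum_{j>k/2}\binom kjq^j(1-q)^{k-j}.$$

On $O_1\cup O_2$, this differs from $\mathbf 1_{O_1}$ by at most $(0.44)^{k/2}$.

Let $n_1$ count the eigenvalues in $O_1$, and put $u+iv=\operatorname{Tr}q_k(M)$. By (7), all eigenvalues lie in $O_1\cup O_2$ except with exponentially small probability. By (11), the $L^4$ norms of $u$, $v$ and $\nabla u$ are at most $NC^k$. Therefore

$$\mathbb E|u+iv-n_1|^2\le N^2(0.44)^k+N^2C^ke^{-\epsilon N}.$$

Take $k$ proportional to $N$, with a sufficiently small ratio. Then $\operatorname{Var}v$ is exponentially small, because $n_1$ is real. By Lemma 7, so are $\operatorname{Var}u$ and $\operatorname{Var}n_1$.

On the other hand, both $O_1$ and $O_2$ contain zeros of $\Psi$. Under the law conditioned on $\Omega^N$, (29) gives

$$\operatorname{Var}n_1\ge\mathbb E\big[\mathbb P(\lambda_1\in O_1\mid\lambda')\,\mathbb P(\lambda_1\in O_2\mid\lambda')\big]\ge e^{-o(N)}.$$

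The unconditioned variance is at least $\mathbb P_N(\Omega^N)$ times this quantity. This contradiction shows that $S^*$ is connected.

**The boundary.** Near $z_0\in\partial S^*$, write $Q(z)=\tilde Q(z,\bar z)$ with $\tilde Q$ holomorphic. We have $\nabla\Psi=0$ on $S^*$ and $\partial\bar\partial Q>0$. The implicit function theorem therefore solves

$$\partial_1\tilde Q(z,s(z))=\partial U_\mu(z)$$

near $z_0$. The solution $s$ is continuous, is holomorphic off $S^*$, and equals $\bar z$ on $S^*$. It is thus a local Schwarz function for $\mathbb C\setminus S^*$.

Sakai's regularity theorem [28] states that a nonisolated boundary point with such a function is of one of four types:

- a regular point of an analytic arc, with the domain on one side;
- an analytic cusp;
- a double point of two distinct tangent analytic arcs;
- a degenerate point, near which the complement of the domain is contained in an analytic arc.

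There are no isolated points, because $S^*$ is connected and has positive area. Near a point of the first three types, $S^*$ is the closure of its interior. The degenerate points therefore form an open and closed subset of $S^*$. This subset has zero area, so it is empty.

On the interior of $S^*$ we have $\partial\bar\partial U_\mu=\partial\bar\partial Q>0$. Hence $S=S^*$. Cusps and double points are isolated, so there are finitely many. This proves part 3 of Result 2.

Finally, (7) excludes eigenvalues at a fixed distance from $S$ with probability tending to one. Part 2 places eigenvalues near every point of $S$. This proves part 4. ∎

### A.6 Example: the quartic elliptic ensemble

Take

$$W=MM^*+\tfrac g2(MM^*)^2-\tau\operatorname{Re}M^2,\qquad g\ge0,\quad-1<\tau<1.$$

Assumption (4) holds with $c=2(1-|\tau|)$. For $g=0$ this is a rescaled elliptic ensemble. Then $Q_N=|z|^2-\tau\operatorname{Re}z^2$ and $\mathbb P_N=\mathbb G_N$. For $g>0$ and $\tau\ne0$, the model is neither Gaussian nor bi-invariant.

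**The potential.** Write $M=\begin{pmatrix}z&r^*\\0&A\end{pmatrix}$ and $s=|z|^2+|r|^2$. Then

$$H(M)-H(A)=s+\tfrac g2s^2+g|Ar|^2-\tau\operatorname{Re}z^2.$$

Integration by parts in (14) gives $\pi[(1+gs+gA^*A)rr^*]=I/N$. By (8), the fluctuations of $s$ are of order $N^{-1/2}$. With $\kappa_N=1+g\,\pi(s)$, it follows that

$$\pi(|r|^2)=N^{-1}\operatorname{Tr}(\kappa_N+gA^*A)^{-1}+O(N^{-1/2}).$$

Let $\nu$ be the limiting spectral law of $M^*M$, which exists by A.4. Using (18), we find

$$\partial Q(z)=\kappa(|z|^2)\,\bar z-\tau z,$$

where $\kappa(t)$ is the unique positive solution of

$$\kappa=1+gt+\int\frac{g\,d\nu(x)}{\kappa+gx}.$$

**Eigenvalue distribution.** On $S$, the limiting density is

$$\rho(z)=\frac1\pi\,\frac d{dt}\big(t\kappa(t)\big)\Big|_{t=|z|^2}.$$

It is the restriction of a radial function for every $\tau$, even when the droplet is not a disc. The same function $\kappa$, evaluated outside $S$, gives the cost of an outlier through (6) and (7).
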